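# Approximate minimax regret with any number of instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that minimax regret tests in the heteroskedastic Gaussian instrumental variables experiment can be approximated without a curse of dimensionality. With $k$ instruments and bounded heteroskedasticity, a test whose regret over the entire parameter space is within $\epsilon$ of the minimax value can be computed in $O(k^3)$ operations. This holds among conditionally similar tests and among all level-$\alpha$ tests. The reason is an approximate Hunt–Stein theorem: although the model has no rotational symmetry, a number of quadratic forms that does not depend on $k$ is enough. The constants come from a compactness argument and are not explicit. We also derive the many-instrument maximin power envelope in closed form.

## 1 Introduction

With several instruments and heteroskedastic errors, many tests control size under weak identification and none is best at every alternative. The minimax regret criterion ranks them by their largest shortfall in power from a benchmark. Aradillas Fernández (2026) approximates the minimax regret conditionally similar test when there is one instrument and the alternatives form a finite grid. With $k$ instruments the alternatives form an unbounded set of dimension $k+1$, and a grid that resolves even a bounded part of it has exponentially many points. The same obstacle limits the methods of Elliott, Müller and Watson (2015), henceforth EMW, Aradillas Fernández et al. (2025), and Ketz, McCloskey and Scherer (2025).

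Our contribution is to remove the exponential dependence on $k$. For any fixed tolerance, we compute a nearly minimax regret test in $O(k^3)$ operations. Size and regret are controlled at every parameter value, from irrelevant to arbitrarily strong instruments. The comparison is with all conditionally similar tests or, if desired, with all level-$\alpha$ tests.

Under homoskedasticity the obstacle is removed by symmetry. Andrews, Moreira and Stock (2006) use rotations of the instruments to reduce the data to three quadratic forms, and the Hunt–Stein theorem makes this reduction costless for minimax criteria. Moreira and Moreira (2019) show that the invariance argument requires a Kronecker covariance matrix. Moreira, Sharifvaghefi and Ridder (2017) recover a form of invariance by letting the group act on the covariance matrix as well. We show that the reduction itself survives approximately. The three forms are replaced by forms built from products of boundedly many covariance blocks.

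The main difficulty is that the usual lower bounds, based on diffuse Gaussian priors (Ingster and Suslina, 2003), describe only first stages that are spread over many instruments. A test that is optimal against these priors may fail at other first stages. We show that all such failures can be detected by one convex statistic and repaired at negligible cost in size.

Earlier minimax regret tests for this model optimize within a chosen family. Andrews (2016) uses conditional linear combination tests, and Lim, Wang and Zhang (2024) use combinations of jackknife statistics in the many-instrument framework of Mikusheva and Sun (2022). Moreira, Ridder and Sharifvaghefi (2026) show that conditional linear combination tests can discard information. We identify statistics that discard almost none. Related in spirit are the tests of convex hypotheses in Goldenshluger, Juditsky and Nemirovski (2015) and the dimension-free Gaussian approximations of De, Mossel and Neeman (2017) and De et al. (2024).

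## 2 Setup and Algorithm

### 2.1 Testing problem

We observe
$$\begin{pmatrix}\hat\delta\\ \hat\pi\end{pmatrix}\sim N\left(\begin{pmatrix}\pi\beta\\ \pi\end{pmatrix},\Sigma\right),\qquad \beta\in\mathbb R,\quad \pi\in\mathbb R^k, \tag{1}$$
with $\Sigma$ known and positive definite, and test $H_0:\beta=\beta_0$ at level $\alpha\in(0,1)$. Following Moreira (2003), set
$$W=\operatorname{Var}(\hat\delta-\beta_0\hat\pi)^{-1/2},\quad S=W(\hat\delta-\beta_0\hat\pi),\quad A_0=\operatorname{Cov}(W\hat\pi,S),\quad U=(W\hat\pi-A_0S)/\sigma,$$
where $\sigma>0$ is chosen so that $\Omega=\operatorname{Var}(U)$ has trace $k$. Let $a_0=\operatorname{tr}(A_0)/k$ and $A=(A_0-a_0I)/\sigma$.

Write $W\pi=\sqrt\lambda\,v$ with $|v|=1$, so that $\lambda$ is the strength of the first stage and $v$ is its direction. With $x=(\beta-\beta_0)\sqrt\lambda$ and $y=(\sqrt\lambda-a_0x)/\sigma$,
$$S\sim N(xv,I),\qquad U\sim N\big((yI-xA)v,\Omega\big),\qquad S\text{ and }U\text{ independent}. \tag{2}$$
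We let $\theta=(x,y,v)$ range over all $(x,y)\in\mathbb R^2$ and all unit vectors $v$. Since $\theta$ and $-\theta$ give the same law, this adds only limit points of (1). The null is $x=0$.

We assume bounded heteroskedasticity:
$$\|A\|_{\rm op},\ \|\Omega\|_{\rm op},\ \|\Omega^{-1}\|_{\rm op}\le\kappa. \tag{3}$$
If $\Sigma$ is a Kronecker product, then $A=0$ and $\Omega=I$, whatever the degree of endogeneity. More generally, (3) holds with $\kappa=2c^2$ if $\Sigma$ lies between a Kronecker product and $c$ times that product. Indeed, replacing $\hat\pi$ by $c_1\hat\pi+c_2(\hat\delta-\beta_0\hat\pi)$ with $c_1>0$ leaves $(A,\Omega)$ unchanged, and a suitable choice puts the variance of $(S,W\hat\pi)$ between $I/c$ and $cI$.

For a test $\varphi(s,u)\in[0,1]$, let $a_\varphi(u)=\mathbb E\varphi(z,u)$. Here and below, $z$ is a standard normal vector of the appropriate dimension. The conditionally similar class is $\mathcal C_\alpha=\{\varphi:a_\varphi=\alpha\text{ a.e.}\}$, and $\mathcal L_\alpha$ is the class of all level-$\alpha$ tests. Fix $\mathcal T\in\{\mathcal C_\alpha,\mathcal L_\alpha\}$. Given a benchmark $b(x,y)=b(-x,-y)\in[0,1]$, define
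$$\mathcal R(\varphi,\theta)=b(x,y)-\mathbb E_\theta\varphi,\qquad V=\inf_{\varphi\in\mathcal T}\sup_\theta\mathcal R(\varphi,\theta). \tag{4}$$
Thus the benchmark may depend on $\beta$ and $\lambda$. We require it to be locally Lipschitz, with
$$\Big(1+\frac{\sqrt k}{k^{1/4}+|y|}\Big)|\partial_xb|+\big(k^{1/4}+|y|\big)|\partial_yb|\le\Lambda\quad\text{a.e.} \tag{5}$$
Section 3 discusses the natural power envelopes. By continuity, the supremum in (4) equals the supremum over the alternatives in (1).

### 2.2 Quadratic forms and size adjustment

Fix a tolerance $\eta$, and write $n=\sqrt{2k}$ and $\xi=(x,y)/\sqrt n$. At a null value $\theta$, the *excess size* of $\varphi$ is $\mathbb E_\theta(a_\varphi(U)-\alpha)_+$ if $\mathcal T=\mathcal C_\alpha$, and $(\mathbb E_\theta\varphi-\alpha)_+$ if $\mathcal T=\mathcal L_\alpha$.

**Weak instruments.** Let $T=\Omega^{-1/2}U$ and $Y=(S',T')'$. Then $Y\sim N(\sqrt nD_\xi v,I)$, where
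$$D_\xi=\begin{pmatrix}\xi_1I\\ \Omega^{-1/2}(\xi_2I-\xi_1A)\end{pmatrix}.$$
For symmetric $Q$, the statistic $Z(Q)=(Y'QY-\operatorname{tr}Q)/n$ has mean $v'D_\xi'QD_\xi v$.

A *word* is a product, possibly empty, of the factors $A,A',\Omega^{1/2},\Omega^{-1/2}$. Let $Q_1,Q_2,\dots$ be the symmetric matrices of the forms
$$S'wS,\qquad S'wT,\qquad T'wT,\qquad w\text{ a word of length at most }L. \tag{6}$$
The *working experiment* observes a normal vector with
$$\text{means }\ \operatorname{tr}(MD_\xi'Q_iD_\xi),\qquad\text{covariances }\ \operatorname{tr}(Q_iQ_j)/k+L^{-2}\mathbf 1\{i=j\}. \tag{7}$$
Its parameters are $\xi$ with $|\xi|\le R$ and a positive semidefinite $M$ with trace one. Its null is $\xi_1=0$. The coordinates of the third type in (6) are independent of the others and play the role of $U$.

We discretize the means and the sample space of (7), and minimize the largest regret subject to excess size at most $\eta/2$. This is a linear program. If $g$ is its solution, we set $\varphi^w=\mathbb E[g(Z+z/L)\mid Y]$ with $Z=(Z(Q_i))_i$. For $k$ at most a constant $k_0$, we instead solve the same program for $Y$ itself on $|\xi|\le R$, and average the solution over $\pm Y$.

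**Stronger instruments.** Let $\mathrm{LM}=S'U/|U|$ be the score statistic (Kleibergen, 2005), and let $\hat y=\max\{U'U-k,\sqrt k\}^{1/2}$. For $y\ge k^{1/4}$, write $h=x/\sqrt{1+k/y^2}$ and $\tilde b(h,y)=b(x,y)$. The size-$\alpha$ two-tailed test with left-tail probability $q$ has power
$$p_q(h)=\Phi(\Phi^{-1}(q)-h)+\Phi(\Phi^{-1}(\alpha-q)+h)$$
against $N(h,1)$. With $\bar h=\Phi^{-1}(1-\eta/2)+\Phi^{-1}(1-\eta)$, let $q(y)$ attain
$$V^s(y)=\min_{q\in[0,\alpha]}\max_{|h|\le\bar h}\{\tilde b(h,y)-p_q(h)\} \tag{8}$$
to within $\eta$ by grid search. Let $\varphi^s$ apply the two-tailed test with allocation $q(\hat y)$ to $\mathrm{LM}$.

**Combination.** Write $[t]_0^1=\min\{1,\max\{0,t\}\}$. As in EMW, we switch between the two tests according to estimated strength. With $\iota=[\hat y^2/(R_0n)-1]_0^1$, let
$$\tilde\varphi=\max\Big\{(1-\iota)\varphi^w+\iota\varphi^s,\ \ \mathbf 1\{S'S>k+n/\sqrt\eta\},\ \ \mathbf 1\{|\mathrm{LM}|>\Phi^{-1}(1-\eta/2)\}\Big\}. \tag{9}$$

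**Size adjustment.** For $\mathcal L_\alpha$, we set $\hat\varphi=\alpha\tilde\varphi/(\alpha+4\eta)$. For $\mathcal C_\alpha$, we use exchangeable draws, as in Monte Carlo testing (Dwass, 1957). Put $S_0=S$, draw independent standard normal $S_1,\dots,S_N$, and let $\bar a$ be the average of $\tilde\varphi(S_j,U)$ over $j=0,\dots,N$. We reject with probability
$$\hat\varphi=\begin{cases}\alpha\tilde\varphi/\bar a,&\bar a\ge\alpha,\\ 1-(1-\alpha)(1-\tilde\varphi)/(1-\bar a),&\bar a<\alpha.\end{cases} \tag{10}$$
The draws are part of the randomization of the test.

> **Algorithm 1: Minimax regret testing by quadratic forms**
>
> **Require:** Data, $\Sigma$, $b$, $\alpha$, and tuning constants $\eta,R_0,R,L,k_0,N$ and mesh sizes.
> 1. Compute $S,U,A,\Omega$ and the forms (6).
> 2. Solve the linear program and evaluate $\varphi^w$.
> 3. Solve (8) at $\hat y$ and evaluate $\varphi^s$.
> 4. Combine the tests by (9).
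> 5. **Return** the size-adjusted test $\hat\varphi$.

### 2.3 Algorithm guarantees

We count as one operation each arithmetic step, comparison, square root, normal draw, and evaluation of $\Phi$ or $b$. A symmetric $k\times k$ eigendecomposition counts as $k^3$ operations.

**Theorem 1.** *Fix $\alpha,\epsilon\in(0,1)$, $\kappa$, $\Lambda$ and $\mathcal T\in\{\mathcal C_\alpha,\mathcal L_\alpha\}$. There are tuning constants and numbers $d$ and $C$, depending only on these quantities, such that the following hold for every $k\ge1$, every $\Sigma$ satisfying (3), and every benchmark satisfying (5).*

1. *The test $\hat\varphi$ belongs to $\mathcal T$, and $\sup_\theta\mathcal R(\hat\varphi,\theta)\le V+\epsilon$.*
2. *The statistic $\tilde\varphi$ depends on the data only through at most $d$ quadratic forms, whose matrices do not depend on $b$.*
3. *Algorithm 1 uses at most $Ck^3$ operations.*

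Parts 1 and 2 form the approximate Hunt–Stein theorem. Suppose some level-$\alpha$ test, however complicated, has power at least $b(x,y)$ for every direction of the first stage. Then a level-$\alpha$ test based on $d$ quadratic forms has power at least $b(x,y)-\epsilon$.

The proof gives no numerical value for $L$, $k_0$ or $C$, and they may be very large. Conditional similarity of (10) is exact for any tuning constants and any $\Sigma$. The regret bound, and the level guarantee for $\mathcal L_\alpha$, need the constants of the theorem.

## 3 An illustration

A natural benchmark is the best power that can be guaranteed when $\beta$ and $\lambda$ are known but the direction of the first stage is not:
$$b^*(x,y)=\sup_{\varphi\in\mathcal C_\alpha}\inf_{|v|=1}\mathbb E_{x,y,v}\varphi.$$
Under homoskedasticity this is the point-optimal invariant similar envelope of Andrews, Moreira and Stock (2006). Andrews and Stock (2007) study that model with many instruments. For general $\Sigma$, define
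$$H=x^2I+2(yI-xA)'\Omega^{-1}(yI-xA),\qquad \Delta=\frac{|x|}{\sqrt{1+2\operatorname{tr}H^{-1}}},\qquad b^\circ=\Phi(\Phi^{-1}(\alpha)+\Delta),$$
with $\Delta=0$ at the origin.

**Proposition 1.** *Under (3), $b^\circ$ satisfies (5) with $\Lambda$ depending only on $\alpha$ and $\kappa$. Moreover, $\sup_{x,y}|b^*-b^\circ|\to0$ as $k\to\infty$, uniformly over $\Sigma$ satisfying (3).*

The pointwise envelope $\Phi(\Phi^{-1}(\alpha)+|x|)$ of Aradillas Fernández (2026) satisfies (5) with $\Lambda=1+k^{1/4}$, so Theorem 1 covers it for bounded $k$. For large $k$ it is uninformative. At $(x,y)=(k^{1/8},0)$ it tends to one while $b^*\to\alpha$. The minimax regret in $\mathcal C_\alpha$ then tends to $1-\alpha$, which the constant test attains.

The additional forms in (6) matter. Take $\alpha=0.05$, the benchmark $b^\circ$, and $k\to\infty$ through even values. Let $\Omega=I$ and $A=2J$, with $J$ orthogonal and antisymmetric. This is an impossibility design in the sense of Moreira, Ridder and Sharifvaghefi (2026). For bounded $\xi$, we have $\Delta^2=9\xi_1^4+2\xi_1^2\xi_2^2+o(1)$.

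At $\xi=(1,0)$ the envelope tends to $\Phi(3-1.645)\approx0.912$. Given $U$, the mean of $\mathrm{LM}$ is $o_p(1)$, and $S'S-\mathrm{LM}^2$ is an independent $\chi^2_{k-1}$ variable with noncentrality $n+o_p(1)$. A conditionally similar test based on $(S'S,\mathrm{LM},U)$ therefore has limiting power at most $\Phi(1-1.645)\approx0.260$. Every conditional linear combination test thus has limiting maximum regret at least $0.65$.

Now add one form, and let $G=\{(S'S-k)/n-\sqrt8\,(JS)'U/|U|\}/3$. The null law of $(G,\mathrm{LM})$ given $U$ does not depend on $U$ and tends to $N(0,I_2)$. Rejecting for large $|(G,\mathrm{LM})|$ is conditionally similar, with limiting critical value $2.448$. There are three cases.

- For bounded $\xi$, the pair is asymptotically normal with identity covariance and mean of length $\Delta$.
- For bounded $\xi_1$ and $|\xi_2|\to\infty$, the conditional mean of $\mathrm{LM}$ alone has absolute value $\Delta(1+o_p(1))$, by Lemma 2 and Section A.5.
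- For $|\xi_1|\to\infty$, $G\to\infty$ in probability.

Power is therefore at least $\Phi(\Delta-2.448)-o(1)$ everywhere, and $\limsup V\le2\Phi(0.402)-1<0.32$. In this design, restricting attention to conditional linear combination tests at least doubles the minimax regret.

## 4 Conclusion

Bounded heteroskedasticity destroys the symmetry of the instrumental variables model, but for minimax purposes the problem remains approximately of bounded dimension. Nearly minimax regret tests can therefore be computed in time cubic in the number of instruments, with or without conditional similarity. We leave open explicit bounds on the word length, several endogenous regressors, and estimation of $\Sigma$ when $k$ is large.

## A Proofs of Main Results

### A.1 Preliminaries

A test is *$\eta$-good* on a set of parameters if its regret there is at most $V+\eta$ and its excess size at the null points of the set is at most $\eta$. The value $V$ always refers to the original problem (4). Directly from (4),
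$$V\ge\sup b-1,\qquad V\ge b(0,y)-\alpha\quad\text{for all }y. \tag{11}$$
By the chain rule, (5) has two consequences, both uniform in $k$.

- **(B1)** $b(\sqrt n\,\xi)$ is Lipschitz on bounded sets of $\xi$.
- **(B2)** $\tilde b(h,y)$ is Lipschitz in $(h,\log y)$ for bounded $h$ and $y\ge k^{1/4}$.

We use four standard facts.

- **(G1)** A 1-Lipschitz function of $z$ has variance at most one (Poincaré inequality). In particular, so does the maximum of finitely many jointly normal variables with variances at most one.
- **(G2)** If $0<\Pr(z\in\mathcal A)<1$, then $m\mapsto\Phi^{-1}(\Pr(m+z\in\mathcal A))$ is 1-Lipschitz (Neyman–Pearson lemma).
- **(G3)** If $\mathcal A$ is convex, then $m\mapsto\Pr(m+z\in\mathcal A)$ is log-concave (Prékopa, 1973).
- **(G4)** For positive semidefinite $E$, the total variation distance between $N(m,I+E)$ and $N(\tilde m,I)$ is at most $|m-\tilde m|+(\operatorname{tr}E^2)^{1/2}$ (Pinsker's inequality).

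Let $PQ$ be the matrix obtained from $Q$ by setting every block except the lower right one to zero.

**Lemma 1.** *Let $k\to\infty$ with $\xi$ bounded. Take a fixed number of symmetric matrices $Q_i$ with bounded operator norms, each satisfying $PQ_i=Q_i$ or $PQ_i=0$. For uniformly Lipschitz tests $g$, the power and excess size of $g((Z(Q_i))_i)$ differ by $o(1)$ from those in the normal experiment with the same means and covariances $\operatorname{tr}(Q_iQ_j)/k$.*

*Proof.* Write $Y=m+z$. The cross term $2m'Qz/n$ has variance $O(k^{-1/2})$. Any linear combination of the terms $(z'Q_iz-\operatorname{tr}Q_i)/n$ is a sum of independent centered $\chi_1^2$ variables with weights $O(k^{-1/2})$. The central limit theorem and the Cramér–Wold device, applied along subsequences, give the claim for rejection probabilities.

For conditional size, apply the same argument to $N$ independent null copies of $S$ and a single $U$. In the limit, the forms with $PQ_i=0$ are independent across copies and independent of the remaining forms. In both experiments the average of $g$ over the copies is within $N^{-1/2}$ of the conditional size in mean absolute value. Let $N\to\infty$. ∎

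### A.2 Stronger instruments

**Lemma 2.** *Consider any sequence of problems and parameters with $y>0$ and $y^2/n\to\infty$. The number of instruments may stay bounded.*

*(a) If $x^2/n$ is bounded, then $\hat y/y\to1$ in probability. Given $U$, $\mathrm{LM}$ is normal with variance one and mean $h(1+o_p(1))$.*

*(b) $\limsup\,(V^s(y)-V)\le0$.*

*Proof.* (a) Here $x=o(y)$ and $y\to\infty$. Hence $v'U=y(1+o_p(1))$ and $U'U-k=y^2(1+o_p(1))$. The conditional mean of $\mathrm{LM}$ is $xv'U/|U|$.

(b) Pass to a subsequence on which $s=y^2/k$ converges in $[0,\infty]$. If $s\to\infty$, let $\tau=yv_0$ for a unit vector $v_0$. Otherwise $k\to\infty$, and we draw $\tau\sim N(0,s\Omega)$. For $|h|\le\bar h$, put
$$\zeta=h\sqrt{1+1/s}\,/y,\qquad g=(I-\zeta A)^{-1}\tau,\qquad\theta=(\zeta|g|,\ |g|,\ g/|g|).$$
All limits below are uniform in $h$. We have $\zeta\to0$ and $|g|/y\to1$ in probability. By (B2), the benchmark at $\theta$ is $\tilde b(h,y)+o_p(1)$. Given $\theta$, the means of $S$ and $U$ are $\zeta g$ and $\tau$. The marginal law of $U$ therefore does not depend on $h$.

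We claim that the law of $S$ given $U$ is within $o_p(1)$ of $N(hU/|U|,I)$ in total variation. If $s\to\infty$, then $\zeta g=hv_0+o(1)$ and $U/|U|=v_0+o_p(1)$. Otherwise,
$$\tau\mid U\sim N\Big(\frac s{1+s}U,\ \frac s{1+s}\Omega\Big),\qquad|U|^2=(1+s)k(1+o_p(1)).$$
So $S$ given $U$ is normal with mean $hU/|U|+o_p(1)$ and variance $I+E$, where $(\operatorname{tr}E^2)^{1/2}=O(\sqrt k/y^2)\to0$. In both cases (G4) proves the claim.

Take $\psi\in\mathcal T$ with regret at most $V+o(1)$. Let $\bar\psi(t)$ be its expectation given $\mathrm{LM}=t$ under the mixture with $h=0$. By the claim, $\bar\psi$ is a level-$\alpha$ test for the family $N(h,1)$ with power at least $\tilde b(h,y)-V-o(1)$.

It remains to dominate $\bar\psi$ by a two-tailed test $\varphi_q$, which is a classical argument. Increase $\bar\psi$ until its size is $\alpha$. The quantity $\mathbb E[z\bar\psi(z)]$ lies between its values for the two one-tailed tests, so some $\varphi_q$ matches it. If $q\in\{0,\alpha\}$, then $\bar\psi=\varphi_q$ a.e. Otherwise let $\ell$ be the affine function that agrees with $e^{ht}$ at the two critical values. Convexity gives $(\varphi_q-\bar\psi)(e^{ht}-\ell)\ge0$. Integrating against the standard normal density gives $p_q(h)\ge\mathbb E\bar\psi(h+z)$. ∎

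### A.3 Weak instruments

**Lemma 3.** *For every $R$ and $\eta\in(0,1)$ there are $L\ge2$ and $k_0$ such that, whenever $k>k_0$ and (3) and (5) hold, the working experiment has a test that is $6\eta$-good at all its parameter values.*

*Proof.* Suppose not. Then there is a sequence of problems with $L\to\infty$ and $k\to\infty$ in which no such test exists. We construct one, passing to subsequences freely. In this proof, $C$ denotes constants depending only on $\kappa$ and $R$.

**Step 1: The limit experiment.** A *polynomial* is a real linear combination of words, viewed as a function of the pairs $(A,\Omega)$ of all sizes that satisfy (3). Let $\|p\|_\infty$ be the supremum of its operator norm over these pairs. Call $p$ *positive* if its value is always symmetric and positive semidefinite.

A *state* is a linear functional $\omega$ on polynomials with $\omega(I)=1$, $\omega(p')=\omega(p)$ and $|\omega(p)|\le\|p\|_\infty$. States are nonnegative on positive polynomials, as one sees by applying the bound to $\|p\|_\infty I-p$. They form a convex, compact, metrizable set under pointwise convergence. Each map $p\mapsto\operatorname{tr}(Mp)$ in (7) is a state.

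We may assume that $\operatorname{tr}(p)/k\to\mathsf t(p)$ for every polynomial and that $V\to V_\infty$. By (B1), we may also assume that $b(\sqrt n\xi)\to b_\infty(\xi)$ uniformly on $|\xi|\le R$.

Let $\mathcal Q$ be the space of symmetric $2\times2$ block matrices with polynomial entries. Put $\langle Q,\tilde Q\rangle=\lim\operatorname{tr}(Q\tilde Q)/k$, $\|Q\|^2=\langle Q,Q\rangle$ and $\|p\|^2=\mathsf t(p'p)$. These are seminorms. For a linear functional on $\mathcal Q$, or on symmetric polynomials, $\|\cdot\|$ denotes the dual norm, which may be infinite. Functionals of finite norm are identified with elements of the corresponding Hilbert completion.

We have the identities
$$D_\xi'QD_\xi=\xi_1^2Q^{(0)}+\xi_1\xi_2Q^{(1)}+\xi_2^2Q^{(2)},\qquad D_\xi'Q_pD_\xi=|\xi|^2p. \tag{12}$$
The first defines symmetric polynomials $Q^{(j)}$. In the second, $p$ is symmetric and $Q_p$ is the matrix of the form $S'pS+(U+AS)'p(U+AS)$. These maps are linear, with $\|Q^{(j)}\|\le C\|Q\|$ and $\|Q_p\|\le C\|p\|$.

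For a linear functional $\mu$ on $\mathcal Q$, let $\mathbb P_\mu$ be the law of the Gaussian process $(Z(Q))_{Q\in\mathcal Q}$ with mean $\mu$ and covariance $\langle\cdot,\cdot\rangle$. If $\|\mu\|<\infty$, then $d\mathbb P_\mu/d\mathbb P_0=\exp(Z(\mu)-\|\mu\|^2/2)$. The limit experiment has means
$$\mu(Q)=\omega(D_\xi'QD_\xi),\qquad|\xi|\le R,\quad\omega\text{ a state}.$$
These means need not have finite norm. The process $Z\circ P$ plays the role of $U$.

**Step 2: A test that works at means of finite norm.** We show that there is a test $\psi$ such that, whenever $\|\mu\|<\infty$,
$$\mathbb E_\mu\psi\ge b_\infty(\xi)-V_\infty,\qquad\text{and}\qquad\mathbb E_\mu\psi\le\alpha\ \text{ if }\xi_1=0. \tag{13}$$

Take tests $\psi_k\in\mathcal T$ with regret $V+o(1)$. The space $\mathcal Q$ has countable dimension, so at $\xi=0$ we may assume that $(\psi_k,Z)$ converges in law to some $(\Psi,Z)$. By Lemma 1, the limit process has law $\mathbb P_0$. Put $\psi=\mathbb E[\Psi\mid Z]$. If $\mathcal T=\mathcal C_\alpha$, then $\psi_k-\alpha$ is orthogonal to every bounded function of $U$. Hence $\mathbb E_0[\psi\mid Z\circ P]=\alpha$ in that case.

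First let $\omega(p)=\mathsf t(cp)$, where $c$ is positive and $\mathsf t(c)=1$. Then $\mu=\langle\Gamma,\cdot\rangle$ with $\Gamma=D_\xi cD_\xi'$. Draw $g\sim N(0,c/\operatorname{tr}c)$ and give $Y$ the mean $\sqrt nD_\xi g$. Marginally, $Y\sim N(0,I+E)$ with $E=n\Gamma/\operatorname{tr}c$. Since $\|E\|_{\rm op}=O(k^{-1/2})$, the log likelihood ratio against $N(0,I)$ is
$$\tfrac12(Y'EY-\operatorname{tr}E)-\tfrac14\operatorname{tr}E^2+o_p(1)=Z(\Gamma)-\tfrac12\|\Gamma\|^2+o_p(1). \tag{14}$$
The limiting likelihood ratio has mean one, so the average power of $\psi_k$ tends to $\mathbb E_\mu\psi$. Also $|g|=1+O_p(k^{-1/2})$, so replacing $g$ by $v=g/|g|$ moves the mean of $Y$ by $o_p(1)$. This proves (13) for these states, and in particular at $\xi=0$.

Now let $\xi\ne0$ and $\|\mu\|<\infty$. By (12), $\|\omega\|<\infty$. Let $p$ be a symmetric polynomial close to $\omega$ in the Hilbert completion. Approximate $t_+$ and $t_-$ uniformly on $[-\|p\|_\infty,\|p\|_\infty]$ by scalar polynomials that are nonnegative there, and evaluate them at $p$. This gives $p=p_+-p_-$, where $p_+$ and $p_-$ are orthogonal and each is a limit of positive polynomials. Since $\langle\omega,p_-\rangle\ge0$,
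$$\|p_-\|^2\le\langle\omega-p,p_-\rangle,\qquad\text{so}\qquad\|\omega-p_+\|\le2\|\omega-p\|.$$
Thus $\omega$ is a norm limit of positive polynomials $c$. We may normalize them, because $\mathsf t(c)\to\omega(I)=1$. Since $|\mathbb E_\mu\psi-\mathbb E_{\tilde\mu}\psi|\le\|\mu-\tilde\mu\|$, (13) follows.

**Step 3: Truncation and its bad set.** Choose $\rho\in(0,1)$ and, using (11), $\gamma>0$ such that for $|\xi|\le R$,
$$|b_\infty(\rho\xi)-b_\infty(\xi)|\le\eta,\qquad\text{and}\qquad b_\infty(\xi)-V_\infty\le\alpha+\eta\ \text{ if }|\xi_1|\le\gamma. \tag{15}$$

Take an orthonormal basis of the completion of $\mathcal Q$ that consists of elements of $\mathcal Q$, each in the range or kernel of $P$. Given $\delta>0$, let $\psi_0$ be the $\mathbb P_0$-conditional expectation of $\psi$ given enough of these coordinates that $\mathbb E_0|\psi-\psi_0|\le\delta$. As a function of that finite vector, let
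$$\psi_1(t)=\mathbb E\,\psi_0\big(\rho^2t+\sqrt{1-\rho^4}\,z\big).$$
Then $\psi_1$ is continuous and $\mathbb E_\mu\psi_1=\mathbb E_{\rho^2\mu}\psi_0$ for every $\mu$. If $\mathcal T=\mathcal C_\alpha$, its conditional size is identically $\alpha$. Note that $\rho^2\mu$ is the mean at $(\rho\xi,\omega)$.

Reparametrize by $e=\xi/|\xi|$ and $\nu=|\xi|^2\omega$, taking $e=(0,1)$ if $\xi=0$. Then $\mu(Q)=\nu(D_e'QD_e)$, $\xi=\sqrt{\nu(I)}\,e$, and $\nu$ ranges over a compact convex set. Define the compact sets of pairs $(e,\nu)$
$$\mathcal B_1=\{\mathbb E_{\rho^2\mu}\psi_0\le b_\infty(\rho\xi)-V_\infty-3\eta\},\qquad\mathcal B_0=\{e_1=0,\ \mathbb E_{\rho^2\mu}\psi_0\ge\alpha+3\eta\},$$
and let $\mathcal B=\mathcal B_0\cup\mathcal B_1$.

**Step 4: One convex statistic detects the bad set.** Let $\mathcal G$ consist of the finite maxima $F=\max_j\{Z(Q_j)+c_j\}$ with $Q_j\in\mathcal Q$, $\|Q_j\|\le1$ and $c_j\in\mathbb R$. This class is convex. For $F\in\mathcal G$, the function $f(\mu)=\mathbb E_\mu F$ is convex and continuous.

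*Claim. For every $r>0$, if $\delta$ is small enough in terms of $(r,\eta,\rho)$, then some $F\in\mathcal G$ satisfies $f(\rho\mu)-f(0)>r$ on $\mathcal B$.*

We may assume $\mathcal B$ is nonempty. By Hahn–Banach separation in the space of continuous functions on $\mathcal B$, it suffices to find, for each probability measure $\Pi$ on $\mathcal B$, an $F\in\mathcal G$ with
$$\int f(\rho\mu)\,d\Pi-f(0)\ge r+1. \tag{16}$$

Cover the circle by arcs of length $\zeta$, and cover the range of $\nu$ by finitely many compact convex sets that do not depend on $\zeta$. We can arrange that, for all small $\zeta$, both $\mathbb E_{\rho^2\mu}\psi_0$ and $b_\infty(\rho\xi)$ vary by at most $\eta/2$ on each product. Partition $\mathcal B$ into $m=O(1/\zeta)$ Borel pieces, each contained in one product and in one of $\mathcal B_0,\mathcal B_1$.

For a piece of mass $\Pi_i>0$, let $\bar\mu_i$ and $\bar\nu_i$ be the conditional means of $\mu$ and $\nu$. Let $e^i$ be the direction of some point in the piece, and let $\mu_i$ be the mean at $(e^i,\bar\nu_i)$. This pair lies in the same product. So at $\rho^2\mu_i$, the test $\psi_0$ violates one of the inequalities in (13) by at least $2\eta$.

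We next compare $\bar\mu_i$ with $\mu_i$ when $\|\bar\mu_i\|<\infty$. By (12), $\bar\nu_i(p)=\bar\mu_i(Q_p)$, so $\|\bar\nu_i\|\le C\|\bar\mu_i\|$. If $p$ is symmetric and a scalar polynomial $g$ satisfies $g(t)\ge|t|$ on $[-\|p\|_\infty,\|p\|_\infty]$, positivity gives $|\nu(p)|\le\nu(g(p))$. Letting $g$ tend uniformly to $|t|$ shows that the conditional mean of $|\nu(p)|$ is at most $\|\bar\nu_i\|\|p\|$. Applying this to the $Q^{(j)}$ in (12) yields
$$\|\bar\mu_i-\mu_i\|\le C\zeta\|\bar\mu_i\|. \tag{17}$$

Put $\ell=2(r+1+\sqrt{2\log(m+1)})/\rho$. Since $\zeta\ell\to0$, we can fix $\zeta$ with $C\zeta\ell\le\eta$. By Jensen's inequality, the integral in (16) is at least $\sum_i\Pi_if(\rho\bar\mu_i)$. There are two cases.

*Case 1: the pieces with $\|\bar\mu_i\|>\ell$ have mass at least $1/2$.* For each of them choose $Q_i$ with $\|Q_i\|\le1$ and $\bar\mu_i(Q_i)>\ell$. Let $F=\max\{0,\max_iZ(Q_i)\}$. Then $f(0)\le\sqrt{2\log(m+1)}$ and $\sum_i\Pi_if(\rho\bar\mu_i)\ge\rho\ell/2$. This gives (16).

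*Case 2: the pieces with $\|\bar\mu_i\|\le\ell$ have mass at least $1/2$.* For these pieces $\mu_i$ has finite norm. By (13) and (17), the test $|\psi-\psi_0|$ has power at least $\eta$ at each $\rho^2\bar\mu_i$. Its size under $\mathbb P_0$ is at most $\delta$. Assume $\delta<\eta/4$.

Work in the finite-dimensional span of these $\bar\mu_i$, whose coordinates are sufficient for them. Let $\mathbb M_c$ be the mixture of the laws $N(c\bar\mu_i,I)$ with weights proportional to $\Pi_i$. The likelihood ratio of $\mathbb M_{\rho^2}$ to $\mathbb M_0$ is convex, analytic and nonconstant. The Neyman–Pearson lemma therefore gives a convex acceptance region $\mathcal A$ with
$$\mathbb M_0(\mathcal A^c)=\delta,\qquad\mathbb M_{\rho^2}(\mathcal A^c)\ge\eta.$$

Let $g(t)=\Pr(\rho t+\sqrt{1-\rho^2}\,z\notin\mathcal A)$. Its mean is $\delta$ under $\mathbb M_0$ and at least $\eta$ under $\mathbb M_\rho$. The set $\mathcal A^*=\{g\le2\delta\}$ is convex by (G3), and
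$$\mathbb M_0(\mathcal A^*)\ge1/2,\qquad\mathbb M_\rho(g\ge\eta/2)\ge\eta/2.$$
The distance to $\mathcal A^*$ is convex and 1-Lipschitz. Under $\mathbb M_0$ it has median zero, so its mean is at most one by (G1). Under $\mathbb M_\rho$, (G2) shows that its mean is at least
$$\frac\eta2\sqrt{1-\rho^2}\,\big\{\Phi^{-1}(\eta/2)-\Phi^{-1}(2\delta)\big\}.$$
This exceeds $2(r+3)$ when $\delta$ is small in terms of $(r,\eta,\rho)$.

Finally, the distance is an increasing limit of nonnegative finite maxima of affine functions with slopes of norm at most one. Approximate those slopes by elements of $\mathcal Q$, keeping zero among the affine functions. This gives a nonnegative $F\in\mathcal G$ with nearly the same two means. The remaining pieces contribute a nonnegative amount, so (16) holds. This proves the claim.

**Step 5: Repairing the test.** The statistic $F$ separates $\mathcal B$ from the origin only. We now turn it into a correction that is valid at every null value.

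Let $K:\mathcal Q\to\mathcal Q$ be linear with $\|KQ\|\le\|Q\|$. Define
$$F_K=\mathbb E\big[\max_j\{Z(KQ_j)+z_j^K+c_j\}\ \big|\ Z\big],$$
where $z^K$ is independent centered normal noise with covariances $\langle Q_i,Q_j\rangle-\langle KQ_i,KQ_j\rangle$. Then $F_K$ is a continuous function of finitely many coordinates of $Z$. Under every $\mathbb P_\mu$ it has mean $f(\mu\circ K)$ and, by (G1), variance at most one.

With $t_0=R/\gamma$, define four bounded linear maps
$$J_iQ=\operatorname{diag}\big(Q^{(0)}\pm t_0Q^{(1)}\pm t_0^2Q^{(2)},\ 0\big),\qquad i=1,\dots,4.$$
If $|\xi_1|\ge\gamma$, then $|\xi_2/\xi_1|\le t_0$. By (12), $\mu$ is then a convex combination of the $\mu\circ J_i$.

Choose $\vartheta\in(0,1]$ so small that the maps $K_i=\rho P+\vartheta J_iP$ are contractions. Put $K_0=\rho\,\mathrm{id}$ and
$$X_i=F_{K_i}-F_{\rho P}\quad(i=0,\dots,4),\qquad u=f(\rho\mu\circ P)-f(0).$$
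Each $X_i$ has variance at most four. Under the null, $\mu\circ P=\mu$ and $\mu\circ J_i=0$, so every $X_i$ has mean zero. In general,
$$\mathbb E_\mu X_0=f(\rho\mu)-f(0)-u,\qquad\text{and}\qquad\max_{i\ge1}\mathbb E_\mu X_i\ge\vartheta u/\rho\ \text{ if }|\xi_1|\ge\gamma. \tag{18}$$
The inequality follows from two uses of convexity:
$$\max_{i\ge1}f(\mu\circ K_i)\ge f((\rho+\vartheta)\mu\circ P)\ge f(\rho\mu\circ P)+\vartheta u/\rho.$$

Set $r_1=\sqrt{20/\eta}$, $r_2=(2r_1+1)/\vartheta$ and $r=2r_2+1/\eta$. These do not depend on $\delta$ or $F$, so we may now choose $\delta$, $\psi_0$ and $F$ by Step 4. Define
$$\chi=[\max_iX_i-r_1]_0^1,\qquad\iota^\circ=[\eta(F_{\rho P}-f(0)-r_2)]_0^1,\qquad\varphi^\circ=\max\{\chi,\ (1-\iota^\circ)\psi_1+\iota^\circ\alpha\}.$$
The constant $\iota_\mu=[\eta(u-r_2)]_0^1$ satisfies $\mathbb E_\mu|\iota^\circ-\iota_\mu|\le\eta$.

If $\max_i\mathbb E_\mu X_i\ge2r_1+1$, Chebyshev's inequality gives $\mathbb E_\mu\chi\ge1-\eta$. By (11), regret is then at most $V_\infty+\eta$. Otherwise (18) shows that $\iota_\mu=1$ on $\mathcal B$, and that $\iota_\mu=0$ when $|\xi_1|\ge\gamma$. Using (15), we obtain:

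- If $\iota_\mu<1$, the parameter is outside $\mathcal B$, so $\mathbb E_\mu\psi_1\ge b_\infty(\xi)-V_\infty-4\eta$.
- If $\iota_\mu>0$, then $|\xi_1|<\gamma$, so $\alpha\ge b_\infty(\xi)-V_\infty-\eta$.

Hence $\varphi^\circ$ has regret at most $V_\infty+5\eta$ everywhere.

At a null value, Chebyshev's inequality gives $\mathbb E_\mu\chi\le\eta$. If $\mathcal T=\mathcal C_\alpha$, the second argument of $\varphi^\circ$ has conditional size $\alpha$, because $\iota^\circ$ is a function of $Z\circ P$. Excess size is then at most $\eta$. If $\mathcal T=\mathcal L_\alpha$, then $\iota_\mu<1$ implies $\mathbb E_\mu\psi_1\le\alpha+3\eta$. Excess size is then at most $5\eta$.

**Step 6: Back to the working experiment.** The test $\varphi^\circ$ is a continuous function of the forms (6) up to some fixed length. Eventually the working experiments contain these coordinates. Their means are means of the limit experiment and lie in a bounded set. Their block-diagonal covariance matrices converge to that of the limit experiment.

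The power and excess size of $\varphi^\circ$ in the working experiments therefore differ from their limit-experiment values by $o(1)$, uniformly in the parameter. So $\varphi^\circ$ is eventually $6\eta$-good, a contradiction. ∎

### A.4 Proof of Theorem 1

Let $\eta=\alpha\epsilon/9$ and $N=\lceil\eta^{-2}\rceil$. By sign symmetry we may take $y\ge0$.

**Choice of $R_0$ and $R$.** The two indicators in (9) each have conditional size at most $\eta$. By Chebyshev's inequality, there is $R_1$ such that the first has power at least $1-\eta$ when $\xi_1^2\ge R_1$. By (11), regret there is at most $V+\eta$.

Now let $\xi_1^2\le R_1$, and consider a sequence with $\xi_2\to\infty$. If $|h|\le\bar h$, Lemma 2 and (B2) give
$$\mathbb E_\theta\varphi^s=\mathbb E_\theta\,p_{q(\hat y)}(h)+o(1)\ge\tilde b(h,y)-V-\eta-o(1).$$
If $|h|>\bar h$, the second indicator has power at least $1-\eta-o(1)$. So for large $R_0$, the maximum of $\varphi^s$ and that indicator has regret at most $V+2\eta$ whenever $\xi_2^2\ge R_0$.

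The mean and variance of $U'U$ give $\mathbb E_\theta|\hat y^2/n-\xi_2^2|=O(1+\xi_2)$, uniformly for $\xi_1^2\le R_1$. Enlarging $R_0$, we get $\mathbb E_\theta|\iota-\iota_\theta|\le\eta$, where $\iota_\theta=[\xi_2^2/R_0-1]_0^1$. Put $R^2=R_1+2R_0$.

**The linear program.** By Lemma 3 with tolerance $\eta/24$, we can choose $L$ and $k_0$ so that the working experiment has an $\eta/4$-good test for $k>k_0$. The dimension and means of this experiment are bounded independently of $k$ and $\Sigma$. Its covariance eigenvalues are bounded above and away from zero.

Partition each coordinate axis into finitely many intervals, and replace the test by its averages over the resulting boxes under $\xi=0$. The likelihood ratios are uniformly approximated in $L^1$ by their box averages. Power therefore changes by an arbitrarily small amount once the partition is fine and wide enough. By Jensen's inequality, excess size increases by at most an equally small amount.

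The means are Lipschitz functions of $\xi$ and of the vector $(\operatorname{tr}(Mw))_w$, where $w$ ranges over words of length at most $L+4$. This vector ranges over a bounded convex set of bounded dimension. Its support function in direction $(c_w)$ is the largest eigenvalue of the symmetric part of $\sum_wc_ww$. A bounded number of eigenvalue computations thus yields a net for the set of any fixed accuracy. We also use a net for $\xi$ that includes a net of the null segment.

By (B1) and (G4), regret and excess size are uniformly Lipschitz in these parameters. On the nets, minimizing the largest regret subject to excess size at most $\eta/2$ is a linear program of bounded size. Its coefficients are needed only to fixed accuracy. With fine enough meshes it is feasible, and its solution $g$ is $3\eta/4$-good in the whole working experiment.

The function $t\mapsto\mathbb Eg(t+z/L)$ is $L$-Lipschitz. Averaging out the added noise preserves power and does not increase excess size. By Lemma 1 with $M=vv'$, the test $\varphi^w$ is $\eta$-good on $|\xi|\le R$ after enlarging $k_0$.

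For $k\le k_0$, the vector $Y$ has bounded dimension, and an $\eta/4$-good test exists by the definition of $V$. The same discretization applies, with a net for $v$. Averaging over $\pm Y$ preserves both bounds and makes the test a function of the products $Y_iY_j$.

**Combination.** Let $\xi_1^2\le R_1$. If $\iota_\theta<1$ then $|\xi|\le R$, and if $\iota_\theta>0$ then $\xi_2^2>R_0$. Hence $\tilde\varphi$ has regret at most $V+3\eta$ everywhere. Since $\varphi^s$ is conditionally similar and $\iota$ depends only on $U$, the excess size of $\tilde\varphi$ is at most $4\eta$ at every null value.

**Size adjustment.** For $\mathcal L_\alpha$, scaling by $\alpha/(\alpha+4\eta)$ gives level $\alpha$ and costs at most $4\eta/\alpha$ in power.

For $\mathcal C_\alpha$, the average of (10) over the $N+1$ choices of which $S_j$ is observed equals $\alpha$. Under the null, the $S_j$ are exchangeable given $U$. So $\hat\varphi$ is exactly conditionally similar. Moreover, $\hat\varphi\ge\tilde\varphi-(\bar a-\alpha)_+/\alpha$ and $\mathbb E_\theta|\bar a-a_{\tilde\varphi}(U)|\le2/\sqrt N$. The law of $U$ at any $\theta$ is also its law at some null value. Hence $\mathbb E_\theta(\bar a-\alpha)_+\le6\eta$ for every $\theta$.

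In both cases regret is at most $V+3\eta+6\eta/\alpha\le V+\epsilon$. This proves part 1. Part 2 holds by construction, since $S'S$, $S'U$ and $U'U$ are among the forms (6). For part 3, the algorithm uses a bounded number of matrix products and eigendecompositions, $Nk$ normal draws, and otherwise only computations of bounded size. ∎

### A.5 Proof of Proposition 1

**Condition (5).** Let $\varrho=|(x,y)|$. Constants here depend only on $\kappa$. By (3), the eigenvalues of $H$ are of exact order $\varrho^2$, and its partial derivatives have operator norm $O(\varrho)$. Hence
$$\Delta\asymp|x|\min\{1,\varrho/\sqrt k\},\qquad|\partial_x\Delta|\le C\min\{1,\varrho/\sqrt k\},\qquad|\partial_y\Delta|\le C\Delta/\varrho.$$
The left side of (5), evaluated for $\Delta$, is thus at most $C(1+\Delta+|x|/k^{1/4})$. The first relation gives $|x|/k^{1/4}\le C(1+\Delta)$. Multiplying by the normal density at $\Phi^{-1}(\alpha)+\Delta$ gives a bounded quantity.

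**The envelope.** Take any sequence with $k\to\infty$, $y\ge0$ and $(x,y)\ne0$; the origin is trivial. After passing to a subsequence, there are three cases.

*Case 1: $|\xi_1|\to\infty$.* Then $\Delta\to\infty$, and the test that rejects for large $S'S$ has power tending to one uniformly in $v$.

*Case 2: $\xi$ is bounded.* Let $M=H^{-1}/\operatorname{tr}H^{-1}$, $\Gamma=kD_\xi MD_\xi'$ and $Q=\Gamma-P\Gamma$. The matrices $kM$, $\Gamma$ and $Q$ have bounded operator norms. Direct calculation gives, for every unit vector $v$,
$$\frac{\operatorname{tr}Q^2}k=\frac{x^2}2\operatorname{tr}(MHM)=\frac{x^2}{2\operatorname{tr}H^{-1}},\qquad v'D_\xi'QD_\xi v=\frac{x^2}2v'MHv=\frac{x^2}{2\operatorname{tr}H^{-1}}.$$
Both equal $\Delta^2+o(1)$, and we may assume $\Delta$ converges. If $\Delta\to0$, the constant test attains $b^\circ-o(1)$. Otherwise apply Lemma 1 to Lipschitz approximations of the one-sided test based on $Z(Q)$, followed by (10). This gives $b^*\ge b^\circ-o(1)$.

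For the converse, apply the argument around (14) with $g\sim N(0,M)$. The limit experiment consists of the independent normal variables $Z(Q)$ and $Z(P\Gamma)$. Any limit of conditionally similar tests has size $\alpha$ given the second variable. The Neyman–Pearson lemma then gives $b^*\le b^\circ+o(1)$.

*Case 3: $\xi_1$ is bounded and $\xi_2\to\infty$.* Then $2\operatorname{tr}H^{-1}=(k/y^2)(1+o(1))$, so $\Delta=|h|(1+o(1))$. By Lemma 2(a), the one-sided $\mathrm{LM}$ test attains $b^\circ-o(1)$.

For the converse we may assume $h$ is bounded. Use the prior from Lemma 2(b), for which $\zeta=x/y$. Rescale $\tau$ by a deterministic factor $1+o(1)$ so that $\mathbb E|g|^2=y^2$. The total variation claim in that proof is unaffected, so every $\psi\in\mathcal C_\alpha$ satisfies $\mathbb E[\psi\mid U]\le b^\circ+o_p(1)$. If $s\to\infty$, then $|g|=y$ and we are done.

Otherwise, $\mathbb E[\psi\mid\tau,U]$ is $O(|\zeta|)$-Lipschitz in $\tau$, and the law of $\tau$ given $U$ is normal with covariance bounded in operator norm. By (G1), $\mathbb E[\psi\mid\tau,U]=\mathbb E[\psi\mid U]+o_p(1)$. The power of $\psi$ at the random parameter is therefore at most $b^\circ+o_p(1)$.

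Along a subsequence, $|g|-y$ converges in law to a centered normal variable, possibly degenerate. So for each $c>0$, the event $\big||g|-y\big|\le c$ has probability bounded away from zero. On this event the mean of $Y$ is within $O(c)$ of its mean at $(x,y,g/|g|)$. Thus $b^*\le b^\circ+O(c)+o(1)$, and $c$ is arbitrary. ∎

## References

Andrews, D. W. K., Moreira, M. J., and Stock, J. H. (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica*, 74.

Andrews, D. W. K. and Stock, J. H. (2007). Testing with many weak instruments. *Journal of Econometrics*, 138.

Andrews, I. (2016). Conditional linear combination tests for weakly identified models. *Econometrica*, 84.

Aradillas Fernández, A. (2026). Approximate minimax regret for conditionally similar tests. arXiv:2611.06557.

Aradillas Fernández, A., Blanchet, J., Montiel Olea, J. L., Qiu, C., Stoye, J., and Tan, L. (2025). Approximate least-favorable distributions and nearly optimal tests via stochastic mirror descent. arXiv:2511.16925.

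De, A., Mossel, E., and Neeman, J. (2017). Noise stability is computable and approximately low-dimensional. *Computational Complexity Conference*.

De, A., Nadimpalli, S., O'Donnell, R., and Servedio, R. A. (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. *Annals of Mathematical Statistics*, 28.

Elliott, G., Müller, U. K., and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica*, 83.

Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Ketz, P., McCloskey, A., and Scherer, J. (2025). Numerical analysis of test optimality. arXiv:2512.19843.

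Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. *Econometrica*, 73.

Lim, D., Wang, W., and Zhang, Y. (2024). A conditional linear combination test with many weak instruments. *Journal of Econometrics*, 238.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies*, 89.

Moreira, H. and Moreira, M. J. (2019). Optimal two-sided tests for instrumental variables regression with heteroskedastic and autocorrelated errors. *Journal of Econometrics*, 213.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica*, 71.

Moreira, M. J., Ridder, G., and Sharifvaghefi, M. (2026). Power bounds and efficiency loss for asymptotically optimal tests in IV regression. arXiv:2603.21004.

Moreira, M. J., Sharifvaghefi, M., and Ridder, G. (2017). Optimal invariant tests in an instrumental variables regression with heteroskedastic and autocorrelated errors. arXiv:1705.00231.

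Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.
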